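# Lipschitz Modulus of the Optimal Value in Linear Programming: Cube-Root Inapproximability Under Entrywise Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the Lipschitz modulus of the optimal value of a linear program can be estimated in polynomial time when $d$ coefficients of the objective function are perturbed. The nominal problem is assumed to satisfy the Slater condition and to have a nonempty bounded optimal set. For perturbations measured in the supremum norm, we prove that approximating the modulus within a factor $d^{1/3-\varepsilon}$ is NP-hard. The exponent is sharp in the following sense. Suppose that the $d$ variables involved lie in $[-1,1]$ on the optimal set, so that the modulus is at most $d$, and that the dimensions of the problem are polynomial in $d$. Then telling the value $d$ from values not exceeding $d^{\alpha}$ takes polynomial time if $\alpha<2/3$, and is NP-hard if $2/3<\alpha<1$. For the dual of the $\ell_p$ norm, $1\le p\le 2$, the corresponding critical factor is $d^{1/(p+2)}$. Without bounds on the variables, we estimate the modulus within $d^{1/(2p)}$, up to a logarithmic factor. For $p<2$, the best exponent in that generality remains open. The reduction is self-contained and does not use the PCP theorem.

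**Keywords** Lipschitz modulus · Optimal value · Linear programming · Norm maximization · Hardness of approximation

**Mathematics Subject Classification** 90C31 · 90C05 · 90C60 · 68Q17

## 1 Introduction

The subject of this paper is the computational cost of sensitivity analysis in linear programming (LP). Suppose that each of $d$ cost coefficients of a nominal problem is known up to the same small error. The worst effect on the optimal value, per unit of error, is the *Lipschitz modulus* of the optimal value with respect to the supremum norm. The optimal value itself is computable in polynomial time. We ask what can be learned about its modulus in polynomial time.

Our starting point is the work of Gisbert, Cánovas, Parra and Toledo [1], which builds on their study of calmness [2]. They express or bound the Lipschitz moduli of the optimal value in terms of the nominal data alone, with a view to practical implementation. When the nominal optimal set is bounded, the contribution of the objective function to their formulas is the largest norm of an optimal solution. For entrywise perturbations this is an $\ell_1$ norm. Evaluating the formulas therefore amounts to maximizing a norm over a polytope.

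Exact norm maximization is NP-hard [3,4], and Brieden [5] excluded constant-factor approximation. Bellare and Rogaway [6] obtained subpolynomial lower bounds for quadratic programming under a stronger complexity assumption. On the positive side, the $\ell_p$ diameter of a convex body in $\mathbb R^d$, $1\le p\le2$, can be approximated within $O(\sqrt{d/\log d})$ in randomized polynomial time. This is due to Brieden et al. [7] and, for $p=1$, to Khot and Naor [8]. That factor is optimal for bodies given by an oracle, but an oracle lower bound does not apply to an algorithm that can read the constraints. Related hardness results concern the dimension as a parameter [9], Lipschitz constants in parametric quadratic programming [10], and the distortion of subspaces [11].

We prove that, under entrywise perturbations, approximating the modulus within $d^{1/3-\varepsilon}$ is NP-hard. This holds in the interior of the set of solvable problems and with all data in $\{-1,0,1\}$. In the instances that we construct, the modulus either takes the largest value allowed by the bounds on the variables or is smaller by the stated factor. For this alternative the exponent $1/3$ is exact, since a semidefinite program separates the two cases at any larger exponent. Both results extend to $1\le p\le 2$ with exponent $1/(p+2)$. Throughout, factors are expressed in terms of the number $d$ of perturbed coefficients. The hard instances also have polynomially many variables whose costs are not perturbed.

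The main tool is a code with a list-recovery property that is certified by a linear program of polynomial size. Thus the property holds for every solution of a Sherali–Adams relaxation, whether or not that solution comes from a distribution on codewords.

The paper is organized as follows. Section 2 presents the model, the goals and the relaxation. Section 3 gives the polynomial-time estimates (Theorem 3.1). Section 4 constructs the code (Theorem 4.1). Section 5 contains the hardness result (Theorem 5.1) and the threshold (Corollary 5.1). Section 6 summarizes what is proved and what remains open.

## 2 Preliminaries and Main Goals

We first describe the perturbation model, then state our goals, and finally introduce the linear relaxation used in the reduction. We write $[s]:=\{1,\dots,s\}$. A prime denotes transposition, and $\log$ is the binary logarithm.

### 2.1 The Parameterized Model

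The nominal problem, in $\mathbb R^n$ and with rational data, is

$$\overline\pi:\quad\text{minimize }\ \overline c'x\quad\text{subject to }\ \overline a_t'x\le \overline b_t,\ \ t\in[m].$$

Its optimal set is denoted by $\mathcal F^{\rm op}(\overline\pi)$. We call $\overline\pi$ *stable* if it has a Slater point and $\mathcal F^{\rm op}(\overline\pi)$ is nonempty and bounded. These are the problems that remain solvable under all small perturbations of $\overline c$ and $\overline b$; see [1, Sect. 2.2].

Let $d\le n$, and let $J:\mathbb R^n\to\mathbb R^d$ be the projection onto the first $d$ coordinates. The optimal value function is

$$\vartheta(u):=\inf\{(\overline c+J'u)'x:\ \overline a_t'x\le\overline b_t,\ t\in[m]\},\qquad u\in\mathbb R^d .$$

Fix $p\in[1,2]$ and measure $u$ in the dual norm $\|\cdot\|_*$ of $\|\cdot\|_p$. Entrywise perturbations correspond to $p=1$. The Lipschitz modulus is

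$$\operatorname{lip}\vartheta(0):=\limsup_{u,\widetilde u\to0,\ u\ne\widetilde u}\frac{|\vartheta(u)-\vartheta(\widetilde u)|}{\|u-\widetilde u\|_*},$$

and the calmness modulus $\operatorname{clm}\vartheta(0)$ is obtained by fixing $\widetilde u=0$. The next formula is the version of [1, Theorem 4.1] for $d$ perturbed coefficients.

**Proposition 2.1** *If $\overline\pi$ is stable, then*
$$\operatorname{lip}\vartheta(0)=\operatorname{clm}\vartheta(0)=\max\{\|Jx\|_p:\ x\in\mathcal F^{\rm op}(\overline\pi)\}.\tag{1}$$

*Proof* By [1, Proposition 4.1], for every cost vector close to $\overline c$ the optimal value is attained at an extreme point of $\mathcal F^{\rm op}(\overline\pi)$. Hence
$$\vartheta(u)=\vartheta(0)+\min\{u'Jx:\ x\in\mathcal F^{\rm op}(\overline\pi)\}$$
near $0$, and the maximum in (1) is a Lipschitz constant there. Let $\overline x$ attain that maximum, and take $v$ with $\|v\|_*=1$ and $v'J\overline x=\|J\overline x\|_p$. Along the direction $-v$, the function $\vartheta$ decreases at rate $\|J\overline x\|_p$. □

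**Remark 2.1** Every nonempty polytope $P=\{x:\ a_t'x\le b_t,\ t\in[m]\}$ can play the role of the optimal set in (1). Indeed, the problem
$$\text{minimize }\ x_{n+1}\quad\text{subject to }\ a_t'x-x_{n+1}\le b_t,\ t\in[m],\quad -x_{n+1}\le0$$
is stable, and its optimal set is $P\times\{0\}$.

### 2.2 Main Goals

An algorithm *approximates the modulus within a factor* $\beta$ if it returns a number $\widehat R$ with $\widehat R\le\operatorname{lip}\vartheta(0)\le\beta\widehat R$. Our first goal is to exclude the factor $d^{1/(p+2)-\varepsilon}$ for polynomial-time algorithms, unless P = NP.

We say that a stable problem is *normalized* if $J\mathcal F^{\rm op}(\overline\pi)\subset[-1,1]^d$. Its modulus is then at most $d^{1/p}$, with equality exactly when $Jx\in\{-1,1\}^d$ for some optimal $x$. Our second goal is to determine how well this largest possible sensitivity can be recognized. For $\alpha<1/p$ and $C\ge1$, consider the following decision problem.

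> $\mathrm{Gap}_p(\alpha,C)$: given a normalized problem with $m+n\le d^C$, decide whether $\operatorname{lip}\vartheta(0)=d^{1/p}$ or $\operatorname{lip}\vartheta(0)\le d^{\alpha}$, knowing that one of the two holds.

We show that its complexity changes at
$$\alpha_p:=\frac1p-\frac1{p+2}.$$
In particular, $\alpha_1=2/3$.

### 2.3 Antecedents on Local Measures

A *constraint system* consists of finitely many discrete variables, called *registers*, each with a finite nonempty domain, and finitely many *relations*. Each relation involves at most three registers and is given by its table. A *solution* is an assignment that satisfies all the relations.

The following notion is the usual description of the relaxation of Sherali and Adams [12]. For $\ell\ge3$, an *$\ell$-local measure* $\mu$ assigns to each set $S$ of at most $\ell$ registers a nonnegative measure $\mu_S$ on the assignments to $S$, in such a way that:

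- if $S_0\subset S$, then $\mu_{S_0}$ is the marginal of $\mu_S$;
- $\mu_S$ vanishes on the assignments that violate a relation whose registers all belong to $S$.

All the $\mu_S$ have the same total mass $|\mu|$. If an event $\mathcal E$ depends on at most $\ell$ registers, its mass $\mu[\mathcal E]$ is well defined. Any computation that involves at most $\ell$ registers takes place in an ordinary measure space.

We use three immediate facts.

- Each solution defines a local measure of mass one.
- For fixed $\ell$, the $\ell$-local measures with $|\mu|\le1$ form a polytope containing the origin. It has a description with coefficients in $\{-1,0,1\}$ that can be written in polynomial time.
- If $\mathcal E$ depends on $j\le\ell-3$ registers, the *restriction* $\mu[\,\cdot\cap\mathcal E]$ is an $(\ell-j)$-local measure of mass $\mu[\mathcal E]$.

## 3 Estimates of the Modulus in Polynomial Time

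The estimates in this section come from the standard semidefinite relaxation with products of constraints [12,13]. We bound its value by a product of two different radii. The proof uses random signs and a rescaling into the feasible set, as in [14]; see also [8].

Let $P=\{x:\ a_t'x\le b_t,\ t\in[m]\}$ be a nonempty polytope, with $m\ge2$. In the next proposition $\Phi(x)=Jx+e$ may be any affine map into $\mathbb R^d$. Put
$$R_q:=\max_{x\in P}\|\Phi(x)\|_q\quad(1\le q\le\infty),\qquad\sigma_t(x):=b_t-a_t'x .$$
Let $\varrho$ be the supremum of $\|\Phi(x)\|_2^2+\operatorname{tr}(J\Sigma J')$ over the pairs $(x,\Sigma)$ such that
$$x\in P,\qquad\Sigma\succeq0,\qquad a_j'\Sigma a_t+\sigma_j(x)\sigma_t(x)\ge0\quad(j,t\in[m]).\tag{2}$$
In the variables $x$ and $X=\Sigma+xx'$, this is a semidefinite program.

**Proposition 3.1** *One has $R_2^2\le\varrho\le4\sqrt{\ln(2m)}\,R_1R_2$.*

*Proof* Taking $\Sigma=0$ gives the first inequality. For the second, let $(x,\Sigma)$ satisfy (2), and write $\sigma_t=\sigma_t(x)$.

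If $\sigma_t=0$, then (2) shows that $-\Sigma a_t$ is a recession direction of $P$, so $\Sigma a_t=0$. In this case put $w_t:=0$. If $\sigma_t>0$, put $w_t:=\Sigma a_t/\sigma_t$. In both cases $\Sigma a_t=\sigma_tw_t$, and (2) gives $x-w_t\in P$. Therefore $\|Jw_t\|_2\le2R_2$.

For $\xi\in\{-1,1\}^d$, let
$$g(\xi):=\Sigma J'\xi,\qquad h(\xi):=\max_t|\xi'Jw_t| .$$
Since $a_t'g(\xi)=\sigma_t\,\xi'Jw_t$, both points $x\pm g(\xi)/\lambda$ belong to $P$ whenever $\lambda>h(\xi)$. Taking their difference, we obtain $\|Jg(\xi)\|_1\le h(\xi)R_1$. For uniformly random $\xi$, the usual bound on the expected maximum of sub-Gaussian variables now yields
$$\operatorname{tr}(J\Sigma J')=\mathbb E\,\xi'Jg(\xi)\le R_1\,\mathbb E\,h(\xi)\le2\sqrt{2\ln(2m)}\,R_1R_2 .$$
Finally, $\|\Phi(x)\|_2^2\le R_1R_2$, and $1+2\sqrt{2\ln(2m)}\le4\sqrt{\ln(2m)}$ for $m\ge2$. □

From now on, $R_q$ refers to $P=\mathcal F^{\rm op}(\overline\pi)$ and to the coordinate projection $J$, so that $R_p=\operatorname{lip}\vartheta(0)$. Put
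$$\Gamma:=4\sqrt{\ln(2m+2)},\qquad\kappa:=d^{1/p}R_\infty/R_p,$$
with $\kappa:=1$ if $R_p=0$. A normalized problem with modulus $d^{1/p}$ has $\kappa=1$.

**Theorem 3.1** *Let $p\in[1,2]$ be rational. There is a deterministic polynomial-time algorithm that approximates the modulus of every stable problem within each of the following factors:*

(i) $3\,\Gamma^{1/2}d^{1/(2p)}$;

(ii) $2\,(4\Gamma^2\kappa^{2-p}d)^{1/(p+2)}$;

(iii) $2\,(4\Gamma^2d)^{1/(p+2)}$, *provided that the vertices of $J\mathcal F^{\rm op}(\overline\pi)$ belong to $\{-1,0,1\}^d$.*

*Proof* By linear programming we compute $R_\infty$, a description of the optimal set by $m+1$ inequalities, and its affine hull. The cases where $R_\infty=0$ or the optimal set is a point are immediate. Otherwise, we take rational coordinates in the affine hull and discard the inequalities with zero left-hand side. The optimal set becomes a full-dimensional polytope $P$, and $J$ becomes an affine map, to which Proposition 3.1 applies.

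We can compute a ball of center $x_0$ and radius $\rho$ contained in $P$, with polynomial encoding length. The pair $(x_0,\rho^2I/2)$ satisfies (2) strictly. Moreover, Proposition 3.1 applied to the identity map bounds $\operatorname{tr}X$ on the feasible set. Thus the feasible set of the semidefinite program lies between two known balls of polynomial encoding length. The ellipsoid method [15, Chap. 4] approximates $\varrho$ within the additive error $R_\infty^2/4\le\varrho/4$ in polynomial time. In this way we obtain $\widehat\varrho\in[\varrho/2,\varrho]$.

Define
$$\widehat R_1:=\left(\frac{\widehat\varrho}{\Gamma d^{1-1/p}}\right)^{1/2},\qquad \widehat R_2:=\left(\frac{\widehat\varrho}{\Gamma d^{1-1/p}R_\infty^{1-p/2}}\right)^{2/(p+2)} .$$
We have $\widehat\varrho\le\Gamma R_1R_2$, together with
$$R_1\le d^{1-1/p}R_p,\qquad R_2\le R_p,\qquad R_2\le R_p^{p/2}R_\infty^{1-p/2}.$$
Hence $\widehat R_1$ and $\widehat R_2$ are at most $R_p$. In the other direction, $2\widehat\varrho\ge R_2^2\ge d^{1-2/p}R_p^2$, which gives
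$$(R_p/\widehat R_1)^2\le2\Gamma d^{1/p},\qquad (R_p/\widehat R_2)^{(p+2)/2}\le2\Gamma d^{1/2}\kappa^{1-p/2}.$$
In case (iii), $R_\infty=1$ and $R_p=k^{1/p}$, where $k\le d$ is the largest support size of a vertex. Then $2\widehat\varrho\ge k$, so
$$(R_p/\widehat R_2)^{(p+2)/2}\le2\Gamma d^{1-1/p}k^{1/p-1/2}\le2\Gamma d^{1/2}.$$
The algorithm returns a rational number between $\frac12\max\{\widehat R_1,\widehat R_2\}$ and $\max\{\widehat R_1,\widehat R_2\}$. □

## 4 Encoders Certified by Linear Programming

In this section we construct the code on which the reduction rests. Fix an integer $\gamma\ge1$ and put $r:=1+1/\gamma$.

**Definition 4.1** An *encoder* is a constraint system with distinguished *input* registers and *output* registers $H_1,\dots,H_s$, such that every assignment to the inputs extends to a solution. The outputs have a common domain $Q$ with $|Q|\le s^\gamma$.

For $D,\Lambda\ge1$ and $\ell\ge3$, the encoder has *type* $(D,\Lambda,\ell)$ if the following holds. For every $\ell$-local measure $\mu$ and every input $U$, there are lists $\mathcal L(i,\eta)$, for $i\in[s]$ and $\eta\in Q$, each containing at most $D$ values of $U$, such that
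$$\Big\|\big(\mu[H_i=\eta,\ U\notin\mathcal L(i,\eta)]\big)_{i,\eta}\Big\|_r\le\Lambda\,|\mu| .\tag{3}$$

Empty lists give (3) with $\Lambda=s^{1/r}$. Our aim is $\Lambda=s^\delta$, for arbitrarily small $\delta$, with short lists.

The type is preserved if the domain of an input is reduced, or if an input is regarded as an ordinary register. Hence an encoder can be *attached* to another system, by identifying some of its inputs with distinct registers of that system whose domains are no larger.

We begin with ordinary measures. The first lemma is a variant of the standard probabilistic construction of unbalanced expanders; see [16] for their relation to list recovery.

**Lemma 4.1** *Let $N,s\ge2$, and put $q:=s^\gamma$, $\lambda:=\lceil\log(4N)\rceil$ and $D:=\lceil\log(4sq)\rceil$. There is a map $\psi:[N]\times[s]\to[q]$ whose fibers $F_{(i,\eta)}:=\{v:\ \psi(v,i)=\eta\}$ satisfy*
$$\sum_{e\in B}|F_e\cap S|\le\frac{2|S||B|}{q}+\lambda|S|+D|B|\tag{4}$$
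*for all $S\subset[N]$ and $B\subset[s]\times[q]$.*

*Given such a map and a nonnegative measure $\mu$ on $[N]$, let $F_e^\circ$ be obtained from $F_e$ by deleting its $D$ heaviest elements, or all of them if there are fewer. Then*
$$\big\|(\mu(F_e^\circ))_e\big\|_r\le\big(2+(\gamma+1)\lambda\big)|\mu| .$$

*Proof* Choose the values of $\psi$ independently and uniformly. The left-hand side $Z$ of (4) is a sum of independent indicators, with mean $|S||B|/q$. Hence $\mathbb E\,2^Z\le2^{2|S||B|/q}$, and (4) fails with probability at most $2^{-\lambda|S|-D|B|}$. The sum of these probabilities over all nonempty $S$ and $B$ is at most $(\sum_{j\ge1}4^{-j})^2<1$. So a suitable map exists.

For $S\subset[N]$, put $n_e(S):=\max\{|F_e\cap S|-D,0\}$. If the $j$th largest of these numbers is positive, apply (4) to the indices of the $j$ largest. This shows that the $j$th largest is at most $|S|(2/q+\lambda/j)$. Since $(sq)^{1/r}=q$ and $\sum_jj^{-r}\le\gamma+1$, we get
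$$\|(n_e(S))_e\|_r\le\big(2+(\gamma+1)\lambda\big)|S| .$$
Now let $S_\theta:=\{v:\ \mu(v)>\theta\}$. Then
$$\mu(F_e^\circ)=\int_0^\infty n_e(S_\theta)\,d\theta,\qquad|\mu|=\int_0^\infty|S_\theta|\,d\theta,$$
and Minkowski's inequality completes the proof. □

The second lemma enlarges the domains of the inputs.

**Lemma 4.2** *Let $\mathbb F$ be a field with $A$ elements. Suppose that an encoder of type $(D,\Lambda,\ell)$ has $A^2$ inputs with domain $\mathbb F$, and let $g$ be a positive integer with $D^2g\le A$. By adding $A$ registers and $A^2$ relations, one obtains an encoder of type $(D,A\Lambda,\ell)$ with the same outputs and with $A$ inputs of domain size $A^g$.*

*Proof* Label the old inputs $U_{j,\sigma}$, with $j\in[A]$ and $\sigma\in\mathbb F$. The new inputs $V_1,\dots,V_A$ range over the polynomials of degree less than $g$ over $\mathbb F$. Add the relations $U_{j,\sigma}=V_j(\sigma)$.

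Fix $\mu$ and $j$, and let $\mathcal L_\sigma(i,\eta)$ be the lists for $U_{j,\sigma}$. Define
$$\mathcal L(i,\eta):=\{f:\ f(\sigma)\in\mathcal L_\sigma(i,\eta)\text{ for all }\sigma\in\mathbb F\}.$$
Any $\lfloor D\rfloor+1$ distinct polynomials of degree less than $g$ take pairwise distinct values at some point, because at most $D^2(g-1)<A$ points produce a coincidence. Hence $|\mathcal L(i,\eta)|\le D$. A union bound in the marginal of $(H_i,V_j)$, followed by the new relations, gives
$$\mu[H_i=\eta,\ V_j\notin\mathcal L(i,\eta)]\le\sum_\sigma\mu[H_i=\eta,\ U_{j,\sigma}\notin\mathcal L_\sigma(i,\eta)] .$$
The triangle inequality yields (3) with constant $A\Lambda$. □

The third lemma is the central step. Copies of an encoder are arranged along a tree. Each node writes a word, one symbol at a time, and each new symbol encodes the whole current words of its children, in a manner reminiscent of tree codes [17]. All levels read the same sequence of output indices, shifted by one place per level. Consequently, words of length $K$ on a tree of height $L$ require only $K+L$ indices.

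**Lemma 4.3** *Let $\mathcal G$ be an encoder of type $(D,\Lambda,\ell)$ with $A\ge2$ inputs of domain $\Omega$ and $s$ outputs of domain $Q$. Let $K,L\ge1$ be integers with $|Q|^K\le|\Omega|$, and put $D^*:=2^{K+L}D^L$. Then there is an encoder of type*
$$\big(D^*,\ D^*\Lambda^Ks^L,\ \ell+2\big)$$
*with $A^L$ inputs of domain $\Omega$ and $s^{K+L}$ outputs of domain $Q^K$. It can be built in time polynomial in $K$, $A^L$, $s^{K+L}$, $|\Omega|$ and the size of $\mathcal G$.*

*Proof* *Construction.* Take the complete $A$-ary tree of height $L$, and place an input at each leaf. For each node $v$ of height $h$, each $0\le k\le K$ and each $\mathbf a\in[s]^{h+k}$, we define a register $X(v,k,\mathbf a)$.

If $h=0$, it is the input at $v$. If $h\ge1$, it is a new register with domain $Q^k$, so it is constant when $k=0$.

For $h,k\ge1$ and $\mathbf a\in[s]^{h+k-1}$, attach a copy of $\mathcal G$ to the registers $X(w,k,\mathbf a)$, where $w$ runs over the children of $v$. If $H_1,\dots,H_s$ are the outputs of this copy, add the relations
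$$X(v,k,\mathbf ai)=\big(X(v,k-1,\mathbf a),\,H_i\big),\qquad i\in[s].\tag{5}$$
The new outputs are the registers $X(\text{root},K,\mathbf a)$. Every assignment to the inputs extends to a solution, by induction on $h+k$.

*The induction claim.* Fix an $(\ell+2)$-local measure $\mu$ and an input $U$. Write $X_{h,k}(\mathbf a)$ for $X(v,k,\mathbf a)$, where $v$ is the node of height $h$ on the path from $U$ to the root. We shall define lists $\mathcal L_{h,k}(\mathbf a,x)$ of values of $U$. Given these lists, put
$$\rho_{h,k}(\mathbf a,x):=\mu[X_{h,k}(\mathbf a)=x,\ U\notin\mathcal L_{h,k}(\mathbf a,x)],\qquad W_{h,k}:=\|\rho_{h,k}\|_r .$$
We claim that they can be chosen so that
$$|\mathcal L_{h,k}(\mathbf a,x)|\le\binom{h+k}{h}D^h,\qquad W_{h,k}\le\binom{h+k}{h}(Ds)^h\Lambda^k|\mu| .\tag{6}$$
The case $(h,k)=(L,K)$ proves the lemma.

For $h=0$, take the list $\{x\}$, so that $W_{0,k}=0$. For $h\ge1$ and $k=0$, take the empty list, so that $W_{h,0}=s^{h/r}|\mu|$. In both cases (6) holds.

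*The induction step.* Let $h,k\ge1$, $\mathbf a\in[s]^{h+k-1}$ and $x\in Q^{k-1}$. Restrict $\mu$ to the event
$$\mathcal E:=\{X_{h,k-1}(\mathbf a)=x,\ U\notin\mathcal L_{h,k-1}(\mathbf a,x)\}.$$
This gives an $\ell$-local measure of mass $\rho_{h,k-1}(\mathbf a,x)$. Apply Definition 4.1 to this measure, to the copy of $\mathcal G$ in (5), and to its input $Y:=X_{h-1,k}(\mathbf a)$. We obtain lists $\mathcal M=\mathcal M(\mathbf a,x,i,\eta)$ of at most $D$ values of $Y$, such that the numbers
$$\chi(\mathbf a,x,i,\eta):=\mu[\mathcal E,\ H_i=\eta,\ Y\notin\mathcal M]$$
satisfy $\sum_{i,\eta}\chi^r\le\Lambda^r\rho_{h,k-1}(\mathbf a,x)^r$. Summing over $\mathbf a$ and $x$ gives
$$\|\chi\|_r\le\Lambda W_{h,k-1}.\tag{7}$$

Define
$$\mathcal L_{h,k}(\mathbf ai,(x,\eta)):=\mathcal L_{h,k-1}(\mathbf a,x)\ \cup\bigcup_{y\in\mathcal M}\mathcal L_{h-1,k}(\mathbf a,y).$$
The first bound in (6) follows from Pascal's identity. For the second, put
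$$\omega(\mathbf a,x,i,\eta,y):=\mu[X_{h,k-1}(\mathbf a)=x,\ H_i=\eta,\ Y=y,\ U\notin\mathcal L_{h-1,k}(\mathbf a,y)] .$$
Consider the three registers in (5) together with $Y$ and $U$. There are at most $5\le\ell+2$ of them. Separating the cases $Y\notin\mathcal M$ and $Y\in\mathcal M$, we get
$$\rho_{h,k}(\mathbf ai,(x,\eta))\le\chi(\mathbf a,x,i,\eta)+\sum_{y\in\mathcal M}\omega(\mathbf a,x,i,\eta,y).\tag{8}$$
For fixed $\mathbf a$, $i$ and $y$, we have $\sum_{x,\eta}\omega=\rho_{h-1,k}(\mathbf a,y)$, and hence $\sum_{x,\eta}\omega^r\le\rho_{h-1,k}(\mathbf a,y)^r$. By Hölder's inequality,
$$\sum_{\mathbf a,x,i,\eta}\Big(\sum_{y\in\mathcal M}\omega\Big)^r\le D^{r-1}\sum_{\mathbf a,x,i,\eta,y}\omega^r\le D^{r-1}s\,W_{h-1,k}^r .$$
Together with (7) and (8), this yields
$$W_{h,k}\le\Lambda W_{h,k-1}+Ds\,W_{h-1,k}.$$
Pascal's identity now gives the second bound in (6). □

The last two lemmas build an encoder with $M$ inputs from one with polylogarithmically many. As in the composition of probabilistic proofs [18], a few rounds bring us to a size at which exhaustive search is affordable.

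**Theorem 4.1** *For every integer $\gamma\ge1$ and every $\delta\in\,]0,1[$, there are integers $C$ and $\ell$ with the following property. For all sufficiently large $M$, one can construct, deterministically and in time polynomial in $M$, an encoder of type $(M^\delta,s^\delta,\ell)$ with $M$ inputs of domain size $M$ and with $s$ outputs, where $M^{1/\delta}\le s\le M^C$.*

*Proof* Fix $\gamma$. For a nondecreasing function $f$, let $\mathcal P(f)$ be the assertion that the theorem holds for every $\delta$, with running time $(Mf(M))^{O(1)}$. Constants may depend on $\gamma$ and $\delta$, and $M$ is always taken large enough.

*Step 1: $\mathcal P(f_0)$ holds for $f_0(M):=2^{2^{M^2}}$.* Let $N:=M^M$ and $s:=\lceil M^{2/\delta}\rceil$. A map $\psi$ satisfying (4) can be found by exhaustive search within the allowed time. Take inputs $U_1,\dots,U_M$, a register $V$ with domain $[M]^M$, and the relations $U_j=V_j$ and $H_i=\psi(V,i)$.

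Given a $3$-local measure, apply Lemma 4.1 to its marginal on $V$. As the list for $U_j$ at $(i,\eta)$, take the $j$th coordinates of the elements deleted from $F_{(i,\eta)}$. These lists have size $O(\log M)\le M^\delta$. Moreover, (3) holds with $\Lambda=O(M\log M)\le s^\delta$.

*Step 2: $\mathcal P(f)$ implies $\mathcal P(\widetilde f)$, where $\widetilde f(M):=f(4\log^4M)$.* Given $\delta$, choose an integer $\nu\ge\max\{10,6/\delta\}$. Let $A$ be a power of two with $\log^2M\le A<2\log^2M$. Apply $\mathcal P(f)$ with $1/\nu$ and $A^2$ in place of $\delta$ and $M$. This gives an encoder with $A^2$ inputs and $s$ outputs, of type $(D,\Lambda,\ell)$, where
$$A^{2\nu}\le s\le A^{2C},\qquad D=A^{2/\nu},\qquad\Lambda=s^{1/\nu}.$$
Reduce its input domains to a field with $A$ elements, and put
$$L:=\lceil\log M/\log A\rceil,\qquad K:=\nu L,\qquad g:=2C\gamma K .$$
Then $M\le A^L\le M^2$. Also $g=O(\log M/\log\log M)\le\sqrt A$, so $D^2g\le A$ and Lemma 4.2 applies. Since $|Q|^K\le s^{\gamma K}\le A^g$, we can apply Lemma 4.3 to the result.

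The final encoder has at least $M$ inputs, of domain size $A^g\ge M$. Its number of outputs is $s^*:=s^{K+L}$, and
$$M^{1/\delta}\le M^{2\nu}\le s^*\le M^{4C(\nu+1)}.$$
Its list size is
$$D^*=(2^{\nu+1}A^{2/\nu})^L\le A^{3L/\nu}\le M^{6/\nu}\le M^\delta .$$
Since $A\Lambda\le s^{2/\nu}$ and $D^*\le M\le s^L$, its constant in (3) is
$$D^*(A\Lambda)^Ks^L\le s^{4L}\le(s^*)^{4/\nu}\le(s^*)^\delta .$$
The quantities $A^L$, $A^g$ and $s^*$ are polynomial in $M$, and $A^2\le4\log^4M$. Hence the running time is $(M\widetilde f(M))^{O(1)}$.

*Step 3.* Starting from Step 1, apply Step 2 three times. We obtain $\mathcal P(f_3)$, with
$$f_3(M)=f_0\big(O((\log\log\log M)^4)\big).$$
This is at most $M$ for large $M$, because $(\log\log\log M)^8=o(\log\log M)$. □

## 5 Hardness of Approximating the Modulus

We now reduce 3-SAT to the estimation of the modulus. We first build a constraint system in which short lists force satisfiability. Then we attach an encoder to it, and finally we map its outputs into a cube.

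Let $\varphi$ be a 3-CNF formula with variables $z_0,\dots,z_{N-1}$. After adding unused variables, we may assume that $N$ is a sufficiently large power of two and that $\varphi$ has at most $N$ clauses. Let $\mathbb F$ be the field with $N^2$ elements. For a dyadic interval $I\subset\{0,\dots,N-1\}$ and a word $\zeta\in\{0,1\}^I$, put
$$\zeta(\sigma):=\sum_{j\in I}\zeta_j\sigma^j,\qquad\sigma\in\mathbb F .$$
Two distinct words take the same value at fewer than $N$ points.

The system $\mathcal C_\varphi$ has Boolean registers $z_j$, and a register $w(I,\sigma)$ with domain $\mathbb F$ for each dyadic interval $I$ and each $\sigma\in\mathbb F$. Its relations are the clauses of $\varphi$, together with
$$w(\{j\},\sigma)=z_j\sigma^j,\qquad w(I,\sigma)=w(I_0,\sigma)+w(I_1,\sigma),$$
where $I_0$ and $I_1$ are the halves of $I$.

Deducing satisfiability from short lists, without the PCP theorem, is the idea of the combinatorial gap theorem of Barto and Kozik [19]. We need a version with lists of polynomial size.

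**Lemma 5.1** *Let $2\le D\le N^{1/4}$, and let $\mu$ be a $5$-local measure of mass one on $\mathcal C_\varphi$. Suppose that each register $w(I,\sigma)$ has a list $\mathcal L(I,\sigma)$ of at most $D$ values such that*
$$\mu[w(I,\sigma)\notin\mathcal L(I,\sigma)]\le N^{-3}.$$
*Then $\varphi$ is satisfiable.*

*Proof* Put $\epsilon_h:=(4^h-1)/(3N^3)$. For each dyadic interval $I$ of length $2^h$, we construct a word $Z_I\in\{0,1\}^I$ that is a function of a single register, takes at most $D$ values, and satisfies
$$\mu[w(I,\sigma)\ne Z_I(\sigma)]\le\epsilon_h\ \ (\sigma\in\mathbb F),\qquad\mu[z_j\ne(Z_I)_j]\le\epsilon_h\ \ (j\in I).\tag{9}$$
For $I=\{j\}$, take $Z_I:=z_j$.

Let $I$ have length $2^{h+1}$, and let $Z$ be the concatenation of $Z_{I_0}$ and $Z_{I_1}$. It is a function of two registers and takes at most $D^2$ values. Using these two registers and the three in the relation for $w(I,\sigma)$, we get
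$$\mu[w(I,\sigma)\ne Z(\sigma)]\le2\epsilon_h\qquad(\sigma\in\mathbb F).$$
Since $ND^4/2<|\mathbb F|$, there is a point $\sigma_I$ at which the possible values $\zeta$ of $Z$ have pairwise distinct evaluations. Let $\mathcal Z$ be the set of those $\zeta$ with $\zeta(\sigma_I)\in\mathcal L(I,\sigma_I)$. Then $|\mathcal Z|\le D$.

Define $Z_I$ as the word $\zeta\in\mathcal Z$ with $\zeta(\sigma_I)=w(I,\sigma_I)$, if there is one. Otherwise, let $Z_I$ be a fixed word, chosen in $\mathcal Z$ if this set is nonempty. We have $Z_I=Z$ whenever $w(I,\sigma_I)$ equals $Z(\sigma_I)$ and belongs to its list. Hence
$$\mu[Z_I\ne Z]\le2\epsilon_h+N^{-3}.$$
Union bounds involving at most four registers now give (9) for $I$, with $4\epsilon_h+N^{-3}=\epsilon_{h+1}$.

For the whole interval $I$, the error in (9) is less than $1/(3N)$. The registers $z_j$ satisfy each clause, so $Z_I$ violates a given clause with probability less than $1/N$. These events all depend on the same register, and there are at most $N$ of them. Therefore some value of $Z_I$ satisfies $\varphi$. □

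**Proposition 5.1** *Let $\gamma\ge1$ be an integer, $r:=1+1/\gamma$ and $\delta>0$. There are an integer $\ell$ and a polynomial-time algorithm that transforms $\varphi$ into a constraint system with distinguished registers $H_1,\dots,H_s$, of common domain $Q$, where $s\ge N$ and $|Q|\le s^\gamma$, such that the following holds. For an $\ell$-local measure $\mu$ with $|\mu|\le1$, write*
$$y_i:=(\mu[H_i=\eta])_{\eta\in Q},\qquad y:=(y_1,\dots,y_s).$$

(i) *If $\varphi$ is satisfiable, then for some such $\mu$ every $y_i$ is a vector of the canonical basis.*

(ii) *If $\varphi$ is not satisfiable, then $\|y\|_r\le s^\delta$ for every such $\mu$.*

*Proof* Put $\delta_0:=\min\{\delta/3,1/20\}$ and $M:=2N^3$. There are fewer than $M$ registers $w(I,\sigma)$, and their domains have size at most $M$. Attach to them the encoder given by Theorem 4.1 for $\delta_0$ and $M$. Take $\ell\ge6$ at least as large as that theorem requires. For large $N$, the list size satisfies $2\le M^{\delta_0}\le N^{1/4}$.

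A satisfying assignment extends to a solution of the whole system, which proves (i).

To prove (ii), fix $\mu$. For each register $w=w(I,\sigma)$, let $\mathcal L_w(i,\eta)$ be the lists of Definition 4.1, and put
$$\rho_w(i,\eta):=\mu[H_i=\eta,\ w\notin\mathcal L_w(i,\eta)] .$$
Thus $\|\rho_w\|_r\le s^{\delta_0}$. If $y_i(\eta)>0$, the restriction of $\mu$ to $\{H_i=\eta\}$, divided by $y_i(\eta)$, gives a $5$-local measure of mass one on $\mathcal C_\varphi$. As $\varphi$ is not satisfiable, Lemma 5.1 provides a register $w$ with $\rho_w(i,\eta)>N^{-3}y_i(\eta)$. Therefore $y\le N^3\sum_w\rho_w$ entrywise. Since $M\le s^{\delta_0}$, we conclude that
$$\|y\|_r\le M^2s^{\delta_0}\le s^{3\delta_0}\le s^\delta .\qquad\square$$

The alphabet $Q$ is much larger than $s$. To compress it we use the classical sample spaces with limited independence [20].

**Lemma 5.2** *Let $\tau,k\ge1$ be integers, with $k+1$ a power of two. One can construct, in time polynomial in its size, a matrix $G$ with $k$ rows, $(k+1)^\tau$ columns and entries $\pm1$, such that*
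$$\|Gv\|_2\le2\sqrt{\tau k}\;\|v\|_{2\tau/(2\tau-1)}\qquad\text{for all }v .$$

*Proof* Index the rows by the nonzero elements $\sigma$ of the field with $k+1$ elements, and the columns by the $\tau$-tuples $\eta$ of field elements. With $\operatorname{Tr}$ denoting the trace onto the prime field, put
$$G_{\sigma,\eta}:=(-1)^{\operatorname{Tr}(\eta_1\sigma+\eta_2\sigma^3+\dots+\eta_\tau\sigma^{2\tau-1})}.$$
Consider a nonempty set of at most $2\tau$ distinct nonzero field elements. Its power sums of odd orders up to $2\tau-1$ cannot all vanish. Otherwise, by squaring, those of all orders from $1$ to $2\tau$ would vanish, contradicting the nonsingularity of a Vandermonde matrix. Hence the product of the corresponding rows has mean zero over the columns.

It follows that, for $\xi\in\mathbb R^k$, the mean of $(G'\xi)_\eta^{2\tau}$ equals the moment of order $2\tau$ of a sum of independent signs with coefficients $\xi$. This moment is at most $(2\tau)^\tau\|\xi\|_2^{2\tau}$. Thus
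$$\|G'\xi\|_{2\tau}\le\sqrt{2\tau(k+1)}\,\|\xi\|_2\le2\sqrt{\tau k}\,\|\xi\|_2,$$
and the assertion follows by duality. □

We can now prove the main result.

**Theorem 5.1** *Let $1\le p\le2$ and $0<\varepsilon<1/(p+2)$. There is a constant $C$ such that it is NP-hard to distinguish between*
$$\operatorname{lip}\vartheta(0)=d^{1/p}\qquad\text{and}\qquad\operatorname{lip}\vartheta(0)\le d^{\,1/p-1/(p+2)+\varepsilon}$$
*for normalized stable problems with data in $\{-1,0,1\}$ and $m+n\le d^C$.*

*Consequently, unless* P = NP, *no polynomial-time algorithm approximates the modulus of stable problems within $d^{1/(p+2)-\varepsilon}$. For entrywise perturbations, this factor is $d^{1/3-\varepsilon}$.*

*Proof* Let $\gamma\ge2$ be an integer, to be fixed below, and apply Proposition 5.1 with $\delta=1/\gamma$. Put
$$\tau:=\Big\lceil\frac{p(\gamma+1)}2\Big\rceil,\qquad\theta:=\frac{\gamma+1}{2\tau}\le\frac1p .$$
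Let $k+1$ be the least power of two that is at least $s^{\gamma/\tau}$. Then $(k+1)^\tau\ge|Q|$ and $k\le2s^{2/p}$. Identify $Q$ with a set of columns of the matrix $G$ of Lemma 5.2, and put
$$d:=sk\le2s^{(p+2)/p}.\tag{10}$$

Let $P$ be the polytope of all pairs $(x,\mu)$, where $\mu$ is an $\ell$-local measure with $|\mu|\le1$ and
$$x=(Gy_1,\dots,Gy_s)\in\mathbb R^d .$$
It contains the origin and has a description of polynomial size with coefficients in $\{-1,0,1\}$. Since $\|y_i\|_1\le1$, we have $x\in[-1,1]^d$ on $P$. Remark 2.1 turns $P$ into a normalized stable problem. Its dimensions are polynomial in $N\le d$. By Proposition 2.1, its modulus is the maximum of $\|x\|_p$ over $P$.

If $\varphi$ is satisfiable, Proposition 5.1(i) gives a point of $P$ with $x\in\{-1,1\}^d$. The modulus is then $d^{1/p}$.

Suppose that $\varphi$ is not satisfiable, and let $(x,\mu)\in P$. Since $1-\frac1{2\tau}=(1-\theta)+\frac\theta r$, Hölder's inequality gives
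$$\|y_i\|_{2\tau/(2\tau-1)}\le\|y_i\|_1^{1-\theta}\|y_i\|_r^\theta\le\|y_i\|_r^\theta .$$
By Lemma 5.2,
$$\|Gy_i\|_p\le k^{1/p-1/2}\|Gy_i\|_2\le2\sqrt\tau\,k^{1/p}\|y_i\|_r^\theta .$$
As $p\theta\le1\le r$, the inequality between power means and Proposition 5.1(ii) yield
$$\|x\|_p\le2\sqrt\tau\,d^{1/p}\Big(\frac1s\sum_{i=1}^s\|y_i\|_r^{p\theta}\Big)^{1/p}\le2\sqrt\tau\,d^{1/p}\big(s^{-1/r}\|y\|_r\big)^\theta\le2\sqrt\tau\,d^{1/p}s^{-\theta(1/r-1/\gamma)} .$$
In view of (10), we obtain
$$\|x\|_p\le2\sqrt\tau\,d^{1/p}(d/2)^{-\beta_\gamma},\qquad\beta_\gamma:=\frac{p\theta}{p+2}\Big(\frac1r-\frac1\gamma\Big).$$
When $\gamma\to\infty$, both $p\theta$ and $r$ tend to $1$, so $\beta_\gamma\to1/(p+2)$. Fix $\gamma$ with $\beta_\gamma>1/(p+2)-\varepsilon$. For $N$ large enough, the constant factor is absorbed, and the first assertion follows. The second follows from the first, applied with $\varepsilon/2$. □

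Combining this theorem with Section 3 locates the threshold.

**Corollary 5.1** *Let $p\in[1,2]$ be rational.*

(i) *If $\alpha<\alpha_p$, then $\mathrm{Gap}_p(\alpha,C)$ is solvable in deterministic polynomial time for every $C$.*

(ii) *If $\alpha_p<\alpha<1/p$, then $\mathrm{Gap}_p(\alpha,C)$ is NP-hard for some $C$.*

*Proof* Part (ii) is Theorem 5.1. In part (i), we may increase $\alpha$ slightly and assume that it is rational. If the modulus is at most $d^\alpha$, the algorithm of Theorem 3.1 returns $\widehat R\le d^\alpha$. If the modulus is $d^{1/p}$, then $\kappa=1$, and Theorem 3.1(ii) gives
$$\widehat R\ge\tfrac12(4\Gamma^2)^{-1/(p+2)}d^{\alpha_p}.$$
Since $\Gamma^2=O(\log d)$, this exceeds $d^\alpha$ once $d$ is larger than a constant. For the remaining values of $d$, we check by linear programming whether one of the $2^d$ vertices of the cube belongs to $J\mathcal F^{\rm op}(\overline\pi)$. □

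**Remark 5.1** By Proposition 2.1, Theorems 3.1 and 5.1 and Corollary 5.1 also hold for the calmness modulus. Moreover, LP duality gives
$$-\vartheta(u)=\min\Big\{\overline b'\lambda:\ \sum_t\lambda_t\overline a_t=-\overline c-J'u,\ \lambda\ge0\Big\}$$
near $u=0$. Thus the same results apply to these dual problems, which are in standard form and have $d$ perturbed right-hand sides.

**Remark 5.2** The polytope $P$ in the proof of Theorem 5.1 contains the origin. Hence the $\ell_p$ diameter of its projection onto $\mathbb R^d$ lies between the modulus and twice the modulus. In particular, the $\ell_1$ diameter studied in [8] is NP-hard to approximate within $d^{1/3-\varepsilon}$ for projections of polytopes given by explicit inequalities.

## 6 Conclusions

The formulas of [1] reduce the Lipschitz modulus of the optimal value to the nominal data. The present results limit how accurately it can then be evaluated, even when the Slater condition holds and the optimal set is bounded. With $d$ cost coefficients perturbed in the dual of the $\ell_p$ norm, $1\le p\le2$, we have proved the following (with $p$ rational in the algorithmic statements).

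- Approximating the modulus within $d^{1/(p+2)-\varepsilon}$ is NP-hard (Theorem 5.1). For entrywise perturbations the exponent is $1/3$.
- For normalized problems whose dimensions are polynomial in $d$, this exponent is the exact threshold for recognizing the largest possible modulus (Corollary 5.1).
- Up to a factor logarithmic in the number of constraints, the factor $d^{1/(p+2)}$ is achievable when $\kappa$ is bounded or when the projected optimal set has vertices in $\{-1,0,1\}^d$. The factor $d^{1/(2p)}$ is achievable, in the same sense, for all stable problems (Theorem 3.1).

Two questions remain open. For arbitrary stable problems and $p<2$, we have not closed the gap between the exponents $1/(p+2)$ and $1/(2p)$. Also, our hard instances have many more variables than perturbed coefficients, so we do not know whether the exponent $1/3$ persists when $d=n$.

## References

1. Gisbert, M.J., Cánovas, M.J., Parra, J., Toledo, F.J.: Lipschitz modulus of the optimal value in linear programming. J. Optim. Theory Appl. **182**, 133–152 (2019)
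2. Gisbert, M.J., Cánovas, M.J., Parra, J., Toledo, F.J.: Calmness of the optimal value in linear programming. SIAM J. Optim. **28**, 2201–2221 (2018)
3. Mangasarian, O.L., Shiau, T.-H.: A variable-complexity norm maximization problem. SIAM J. Algebraic Discrete Methods **7**, 455–461 (1986)
4. Bodlaender, H.L., Gritzmann, P., Klee, V., van Leeuwen, J.: Computational complexity of norm-maximization. Combinatorica **10**, 203–225 (1990)
5. Brieden, A.: Geometric optimization problems likely not contained in APX. Discrete Comput. Geom. **28**, 201–209 (2002)
6. Bellare, M., Rogaway, P.: The complexity of approximating a nonlinear program. Math. Program. **69**, 429–441 (1995)
7. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii. Mathematika **48**, 63–105 (2001)
8. Khot, S., Naor, A.: Linear equations modulo 2 and the $L_1$ diameter of convex bodies. SIAM J. Comput. **38**, 1448–1463 (2008)
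9. Knauer, C., König, S., Werner, D.: Fixed-parameter complexity and approximability of norm maximization. Discrete Comput. Geom. **53**, 276–295 (2015)
10. Li, X., Liu, K., You, K.: APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862 (2026)
11. Bhattiprolu, V.: Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531 (2026)
12. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
13. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
14. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473 (1999)
15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
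16. Guruswami, V., Umans, C., Vadhan, S.: Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM **56**(4), Article 20 (2009)
17. Schulman, L.J.: Coding for interactive communication. IEEE Trans. Inf. Theory **42**, 1745–1756 (1996)
18. Arora, S., Safra, S.: Probabilistic checking of proofs: a new characterization of NP. J. ACM **45**, 70–122 (1998)
19. Barto, L., Kozik, M.: Combinatorial gap theorem and reductions between promise CSPs. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, pp. 1204–1220 (2022)
20. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms **7**, 567–583 (1986)
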